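\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\ha}{\widehat{a}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\aav}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{Optimality Conditions for Controlled Composite Materials via a Single Cost Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
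\maketitle

\begin{abstract}
This paper simplifies the existence theory and the maximum principles of Agram, Turpin and Zougar for a stochastic partial differential equation (SPDE) describing a two-phase material. For the uncontrolled equation, with Lipschitz coefficients of linear growth and a bounded initial value, one contraction estimate gives the mild solution. For the controlled equation, whose state and adjoint are assumed to exist in dual weighted Sobolev spaces, both maximum principles follow from one exact identity for the cost. The control may enter the diffusivity, yet no linearized SPDE and no interface term is needed. The sufficient principle holds under the original convexity and minimum conditions. The necessary principle is false in its original pointwise form, as two examples show. We prove it for interior controls, under a domination hypothesis, with the Hamiltonian condition integrated in space.
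\end{abstract}

\section{Introduction}

Parabolic SPDEs with discontinuous coefficients describe diffusion through layered media under random forcing. They can be treated through mild solutions, as in Da Prato and Zabczyk \cite{DaPZ}, or through the variational method of Krylov and Rozovskii \cite{KR}. For two materials joined at a point, Chen and Zili \cite{CZ} computed the fundamental solution, and Zili and Zougar \cite{ZZ} studied the associated stochastic heat equation.

The maximum principle for SPDEs goes back to Bensoussan \cite{Ben}, and Draouil and \O ksendal \cite{DO} allowed the control to act on the differential operator. Agram, Turpin and Zougar \cite{ATZ} brought these ideas to composite materials. Agram and Zougar \cite{AZ} then extended the model to games, under uniform ellipticity. In \cite{DO,ATZ} the necessary condition is derived from the derivative $Z$ of the state with respect to the control. A complete proof on these lines has to solve a linearized SPDE for $Z$, prove that a perturbation of size $\eps$ moves the state by $O(\eps)$, and improve this to $\eps Z+o(\eps)$. It also needs a duality computation for $Z$, in addition to the one used for sufficiency. Tang and Meng \cite{TM} carry out these steps when the leading operator is not controlled.

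We consider the model of \cite{ATZ}. For $(t,x)\in[0,T]\times\R$,
\begin{equation}\label{state}
\left\{\begin{aligned}
dY(t,x)&=\big[\mathcal A_{u(t)}Y(t,x)+b(t,x,Y(t,x),u(t))\big]dt+\sigma(t,x,Y(t,x),u(t))\,dB(t),\\
Y(0,x)&=\xi(x),
\end{aligned}\right.
\end{equation}
where $B$ is a real Brownian motion and
\[
\mathcal A_u=\frac1{2\rho(x)}\frac{d}{dx}\Big(a(x,u)\rho(x)\frac{d}{dx}\Big).
\]
The diffusivity $a$ and the density $\rho$ are positive. They equal $a_1(u),\rho_1$ for $x\leq0$ and $a_2(u),\rho_2$ for $x>0$. The control $u(t)$ is the same at every point of the material.

There are three main statements in \cite{ATZ}, and we treat each of them.
\begin{itemize}
\item \emph{Existence and uniqueness} for the uncontrolled equation \cite[Theorem 12]{ATZ} is Theorem \ref{exist}, with the same Lipschitz, growth and boundedness hypotheses. A symmetry of the kernel replaces the Gaussian bounds, and one inequality replaces the three Gronwall arguments.
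\item The \emph{sufficient principle} \cite[Theorem 14]{ATZ} is Theorem \ref{suff}, which covers the original convexity and minimum conditions. As in \cite{ATZ}, the controlled state and the adjoint pair are assumed to exist. The integrability needed for It\^o's formula is implicit there. We make it explicit, for both principles, by means of a weight that the user may choose.
\item The \emph{necessary principle} \cite[Theorem 15]{ATZ} cannot be proved as printed, since both of its implications can fail (Section \ref{counter}). Theorem \ref{nec} proves it for the same interior controls and perturbations, with two corrections: the Hamiltonian condition is integrated in $x$, and a domination hypothesis is added. If controls may depend on $x$, a pointwise condition is recovered.
\end{itemize}
The main simplification concerns the maximum principles. We write the Hamiltonian as a function of three real variables: the state, its spatial derivative and the control. The controlled diffusivity then becomes an ordinary coefficient, so the Dirac term at the interface and the Fr\'echet derivative of $\mathcal A_u$ never arise. A single duality computation gives an exact identity for the cost, from which both principles follow. The process $Z$, its equation, the $o(\eps)$ expansion of the state and the second duality computation all disappear. The only result on SPDEs that we quote is It\^o's formula.

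The underlying devices are classical, and our contribution is their use for this model. The exponential norm is due to Bielecki \cite{Bie}, and the convexity argument, also used in \cite{ATZ}, to Mangasarian \cite{Man}. Increment formulas for the cost descend from the Weierstrass excess function and from Rozonoer \cite{Roz}; see \cite{PS,RF} for recent versions in other settings. For stochastic evolution equations with an uncontrolled leading operator, such a formula gives sufficiency in \cite{TM} and, as far as we recall, both optimality conditions in Meng and Shen \cite{MS}.

Section \ref{sec2} constructs the mild solution. Section \ref{sec3} proves the cost identity and the two maximum principles. Section \ref{sec4} contains an application and the counterexamples.

\section{SPDE representation}\label{sec2}

Fix $T>0$ and a filtered probability space satisfying the usual conditions, on which $B$ is a Brownian motion. A \emph{field} is a real function of $(\omega,t,x)$ that is measurable for the product of the predictable and Borel $\sigma$-fields. Coefficients may be random and are measurable in the same sense. We often omit the arguments $(\omega,t,x)$.

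In this section there is no control in \eqref{state}, so $a_1,a_2$ are positive constants.

\begin{hypothesis}\label{H1}
The function $\xi$ is deterministic, measurable and bounded. For some $L>0$ and all values of the arguments,
\[
|b(y)-b(z)|\vee|\sigma(y)-\sigma(z)|\leq L|y-z|,\qquad |b(y)|\vee|\sigma(y)|\leq L(1+|y|).
\]
\end{hypothesis}

\subsection{A property of the fundamental solution}

Let $n_t(r)=(2\pi t)^{-1/2}e^{-r^2/(2t)}$ and $h(z)=z/\sqrt{a(z)}$. The fundamental solution from \cite{CZ}, through which mild solutions are defined, is
\[
G(t,x,z)=\frac{n_t(h(x)-h(z))+\lambda\sign(z)\,n_t(|h(x)|+|h(z)|)}{\sqrt{a(z)}},\qquad
\lambda=\frac{\rho_2\sqrt{a_2}-\rho_1\sqrt{a_1}}{\rho_2\sqrt{a_2}+\rho_1\sqrt{a_1}}.
\]
It is a rescaled transition density of skew Brownian motion \cite{Wal}. We need only the following fact, which can be checked directly.

\begin{lemma}\label{kernel}
For $t>0$ and $x\in\R$, the function $G(t,x,\cdot)$ is a probability density.
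\end{lemma}
\begin{proof}
The substitution $r=h(z)$ turns $G(t,x,z)\,dz$ into
\[
\big[n_t(h(x)-r)+\lambda\sign(r)\,n_t(|h(x)|+|r|)\big]dr.
\]
The first term has integral one. The second is odd in $r$, and its absolute value is at most the first, because $|\lambda|<1$ and $|h(x)-r|\leq|h(x)|+|r|$.
\end{proof}

\subsection{Existence and uniqueness of the mild solution}

Write $G_t\psi(x)=\int_\R G(t,x,z)\psi(z)\,dz$ and $G_0\psi=\psi$. Let $\mathbb B$ be the space of fields with $\sup_{t,x}\E|Y(t,x)|^2<\infty$, where modifications are identified. For $\alpha,\gamma\in\mathbb B$ put
\[
I(\alpha,\gamma)(t,x)=\int_0^t(G_{t-s}\alpha(s))(x)\,ds+\int_0^t(G_{t-s}\gamma(s))(x)\,dB(s).
\]
These integrals exist by \eqref{conv} below. They have a version that is a field, because a stochastic integral whose integrand is jointly measurable in a parameter can be chosen jointly measurable as well \cite{SY}.

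\begin{definition}
A \emph{mild solution} is a fixed point in $\mathbb B$ of the map
\[
\Phi(Y)(t,x)=G_t\xi(x)+I(b(Y),\sigma(Y))(t,x).
\]
\end{definition}

\begin{theorem}\label{exist}
Under Hypothesis \ref{H1}, the uncontrolled equation has a unique mild solution.
\end{theorem}
\begin{proof}
Let $\kappa=8(T+1)L^2$ and $\|Y\|^2=\sup_{t,x}e^{-\kappa t}\E|Y(t,x)|^2$. This norm makes $\mathbb B$ complete: a series with summable norms converges almost surely and in $L^2$ at each $(t,x)$, and its pointwise sum, set to zero where it diverges, is a field. The Cauchy--Schwarz inequality, It\^o's isometry and Jensen's inequality for the density $G$ give
\begin{equation}\label{conv}
\begin{aligned}
\E|I(\alpha,\gamma)(t,x)|^2&\leq2\int_0^t\!\int_\R G(t-s,x,z)\,\E\big[T\alpha(s,z)^2+\gamma(s,z)^2\big]dz\,ds\\
&\leq\frac{2e^{\kappa t}}{\kappa}\big(T\|\alpha\|^2+\|\gamma\|^2\big).
\end{aligned}
\end{equation}
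Since $|G_t\xi|\leq\sup|\xi|$, the growth condition shows that $\Phi$ maps $\mathbb B$ into itself. The Lipschitz condition gives $\|\Phi(Y_1)-\Phi(Y_2)\|\leq\frac12\|Y_1-Y_2\|$, and Banach's fixed point theorem applies.
\end{proof}

\section{Optimization problem}\label{sec3}

We return to \eqref{state}. Controls are predictable processes with values in a convex set $U\subset\R$. A prime denotes the weak derivative in $x$, the subscripts $y,r,u$ denote partial derivatives, and
\[
\av{\psi}=\E\int_\R\psi\,\rho\,dx,\qquad \aav{\psi}=\int_0^T\av{\psi(t)}\,dt .
\]
The cost to be minimized is
\[
J(u)=\aav{f(Y,u)}+\av{g(Y(T))},
\]
where $f=f(\omega,t,x,y,u)$, and $g=g(\omega,x,y)$ is $\mathcal F_T\otimes\mathcal B(\R^2)$-measurable. The following is assumed from now on, in place of Hypothesis \ref{H1}.

\begin{hypothesis}\label{H2}
The functions $a_1,a_2\in C^1(U)$ are positive. The functions $b,\sigma,f,g$ are continuously differentiable in $(y,u)$, and $b_y,\sigma_y$ are bounded.
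\end{hypothesis}

When the diffusivity depends on a process $u(t)$, the kernel $G$ no longer describes the evolution. We therefore read \eqref{state} in the weak sense, which is the sense needed to apply It\^o's formula and integrate by parts as in \cite{ATZ}. Fix a positive weight $w\in C^1(\R)$ with $w'/w$ bounded, and let $L^2_w$ be the space of $\psi$ with $\aav{w\psi^2}<\infty$. The choice $w=1$ gives the usual $L^2$ setting, while $w=(1+x^2)^{-1}$ accommodates bounded data that do not decay.

\begin{definition}
A field $X$ is \emph{$w$-regular with characteristics} $(\alpha,F,\gamma)$ if $X,X',\alpha,F,\gamma$ are fields in $L^2_w$, the paths of $X$ are continuous in $L^2(w\rho\,dx)$, $\sup_t\av{wX(t)^2}<\infty$, and
\[
d\int_\R X\varphi\rho\,dx=\Big(\int_\R(\alpha\varphi-F\varphi')\rho\,dx\Big)dt+\Big(\int_\R\gamma\varphi\rho\,dx\Big)dB,\qquad\varphi\in C^1_c(\R).
\]
A \emph{solution} of \eqref{state} is a $w$-regular field $Y$ with $Y(0)=\xi$ and characteristics
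\[
\big(b(Y,u),\ \tfrac12a(x,u)Y',\ \sigma(Y,u)\big).
\]
The set $\mathcal U$ of \emph{admissible} controls consists of those for which there is a unique solution and the integrals in $J(u)$ converge absolutely.
\end{definition}

We use It\^o's formula in the following form (\cite{KR}, \cite[Theorem 4.2.5]{LR}). Let $\mathsf V\subset\mathsf H\subset\mathsf V^*$ be a Gelfand triple of separable Hilbert spaces. Suppose that $dX=\eta\,dt+\gamma\,dB$ in $\mathsf V^*$, that $X(0)\in L^2(\Omega;\mathsf H)$, and that $X,\eta,\gamma$ are predictable and square integrable on $\Omega\times[0,T]$ in $\mathsf V,\mathsf V^*,\mathsf H$ respectively. Then
\[
\E\|X(t)\|_{\mathsf H}^2=\E\|X(0)\|_{\mathsf H}^2+\E\int_0^t\big(2\eta(X)+\|\gamma\|_{\mathsf H}^2\big)ds.
\]
Consequently, if $X$ is $w$-regular with characteristics $(\alpha,F,\gamma)$ and $X(0)=0$, and if $P$ is $(1/w)$-regular with characteristics $(\tilde\alpha,\tilde F,\tilde\gamma)$, then
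\begin{equation}\label{ito}
\av{X(t)P(t)}=\int_0^t\av{\alpha P-FP'+\tilde\alpha X-\tilde FX'+\gamma\tilde\gamma}\,ds .
\end{equation}
For $w=1$ this follows by polarization, with $\mathsf V=H^1(\R)$ and $\mathsf H=L^2(\rho\,dx)$. For general $w$, apply that case to $\sqrt w\,X$ and $P/\sqrt w$. Testing against $\zeta\varphi$ shows that multiplication by $\zeta\in C^1(\R)$ changes $(\alpha,F,\gamma)$ into $(\zeta\alpha-\zeta'F,\zeta F,\zeta\gamma)$, and the terms containing $w'$ cancel.

Fix $\hu\in\mathcal U$ with state $\hY$, and write $\ha=a(x,\hu)$. For a pair of fields $(p,q)$, define the Hamiltonian
\begin{equation}\label{ham}
H(y,r,u)=-\tfrac12a(x,u)\,r\,p'+p\,b(y,u)+q\,\sigma(y,u)+f(y,u),\qquad(y,r,u)\in\R^2\times U.
\end{equation}
This is the Hamiltonian of \cite{ATZ} with the term $p\,\mathcal A_uY$ integrated by parts, the variable $r$ standing for $Y'$. A hat on $H$ or its derivatives means evaluation at $(\hY,\hY',\hu)$. The adjoint equation is
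\[
dp=-\big[\mathcal A_{\hu}\,p+\hH_y\big]dt+q\,dB,\qquad p(T)=g_y(\hY(T)).
\]
Since $\hH_r=-\frac12\ha p'$, we call $(p,q)$ an \emph{adjoint pair} for $\hu$ if $p$ has this terminal value and is $(1/w)$-regular with characteristics $(-\hH_y,\hH_r,q)$.

\begin{lemma}[Cost identity]\label{identity}
Let $(p,q)$ be an adjoint pair for $\hu$. Let $u\in\mathcal U$ have state $Y$, and put $X=Y-\hY$. Then
\begin{equation}\label{incr}
J(u)-J(\hu)=\aav{R}+\av{R_T},
\end{equation}
with absolutely convergent integrals, where
\begin{align*}
R&=H(Y,Y',u)-\hH-\hH_yX-\hH_rX',\\
R_T&=g(Y(T))-g(\hY(T))-g_y(\hY(T))X(T).
\end{align*}
\end{lemma}
\begin{proof}
Let $\Delta$ denote the value along $(Y,u)$ minus the value along $(\hY,\hu)$. The characteristics of $X$ are $(\Delta b,F,\Delta\sigma)$ with $F=\frac12\Delta(aY')$, and \eqref{ham} gives $p\Delta b-Fp'+q\Delta\sigma=\Delta H-\Delta f$. So \eqref{ito} with $P=p$ reads
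\[
\av{g_y(\hY(T))X(T)}=\aav{R-\Delta f},
\]
both integrands being integrable by the Cauchy--Schwarz inequality. Insert this in $J(u)-J(\hu)=\aav{\Delta f}+\av{\Delta g}$.
\end{proof}

\subsection{Sufficient Optimality Condition}

\begin{theorem}[Sufficient maximum principle]\label{suff}
Assume Hypothesis \ref{H2}, and let $\hu\in\mathcal U$ have an adjoint pair. Suppose that, almost everywhere in the omitted variables:
\begin{enumerate}
\item $H$ is convex in $(y,r,u)$;
\item $g$ is convex in $y$;
\item the integrals $\int_\R H(\hY,\hY',v)\rho\,dx$, $v\in U$, are finite and are smallest at $v=\hu(t)$.
\end{enumerate}
Then $J(\hu)\leq J(u)$ for every $u\in\mathcal U$.
\end{theorem}
\begin{proof}
By convexity, $R_T\geq0$ and $R\geq(u-\hu)\hH_u$. As $\theta\downarrow0$, the quotients
\[
\theta^{-1}\big[H(\hY,\hY',\hu+\theta(u-\hu))-\hH\big]
\]
decrease to $(u-\hu)\hH_u$. By condition 3 their integrals against $\rho\,dx$ are finite and nonnegative. Monotone convergence gives $\int_\R R\rho\,dx\geq0$ for almost every $(\omega,t)$, and \eqref{incr} concludes the proof.
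\end{proof}

\begin{remark}
The conditions of \cite[Theorem 14]{ATZ} imply ours. Put $H^0=pb+q\sigma+f$. For $x\neq0$ and smooth $\varphi$, the Hamiltonian used there is
\[
\tfrac12p\,a(x,v)\varphi''(x)+H^0(\varphi(x),v),
\]
and its convexity means the tangent inequality between any two pairs $(\varphi_1,v_1)$ and $(\varphi_2,v_2)$ \cite[(29)]{ATZ}. Taking $\varphi_1,\varphi_2$ constant near $x$ shows that $H^0$ is convex. The arbitrary number $\varphi_2''(x)$ enters that inequality linearly, with coefficient $\frac12p\,[a(x,v_2)-a(x,v_1)]$, which must therefore vanish. So on each half-line either $a_i$ is constant or $p(t,\cdot)=0$, and neither $p\,a(x,v)$ nor $p'a(x,v)$ depends on $v$. Hence $H$ is $H^0$ plus a linear function of $r$, which gives condition 1. Both minimum conditions then say that $\hu(t)$ minimizes $\int_\R H^0(\hY,v)\rho\,dx$. This also shows that convexity, in either form, is restrictive when the diffusivity is controlled.
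\end{remark}

\subsection{Necessary Optimality Condition}

No convexity is required here. As in \cite{ATZ}, we suppose that
\[
\delta(t)=1\wedge\tfrac12\operatorname{dist}(\hu(t),\partial U)>0 .
\]
A \emph{direction} is a predictable process $\beta$ with $|\beta|\leq\delta$. Up to constant factors, these are the perturbations of \cite{ATZ}. That paper takes for granted that the state can be differentiated in the control and that $J$ can be differentiated under the integral sign. We assume instead the following bounds.

\begin{hypothesis}\label{H3}
There are a constant $C$ and nonnegative $k\in L^2_w$ and $k_T$, with $\av{wk_T^2}<\infty$, such that almost everywhere, at all $(y,v)$ with $|v-\hu|\leq\delta$,
\begin{gather}
\delta\,|a_u|\leq C\ha,\qquad \ha\,(w'/w)^2\leq C,\label{D1}\\
|b_u|+|\sigma_u|+\frac{|f_y|}{w}\leq C(k+|y|),\qquad\frac{|f_u|}{w}\leq C(k+|y|)^2,\qquad\frac{|g_y|}{w}\leq C(k_T+|y|).\label{D2}
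\end{gather}
\end{hypothesis}

Condition \eqref{D1} is automatic if $a$, $1/a$ and $a_u$ are bounded, for instance if $U$ is compact. It also allows the degenerate diffusivity of Section \ref{temp}. Condition \eqref{D2} cannot be replaced by boundedness of the derivatives (Section \ref{counter}).

\begin{theorem}[Necessary maximum principle]\label{nec}
Assume Hypotheses \ref{H2} and \ref{H3}. Let $\hu\in\mathcal U$ have an adjoint pair, and suppose that $\delta>0$ and that $\hu+\eps\beta\in\mathcal U$ for all directions $\beta$ and all $|\eps|<1$. Then, for every direction $\beta$,
\begin{equation}\label{grad}
\frac{d}{d\eps}J(\hu+\eps\beta)\Big|_{\eps=0}=\aav{\beta\hH_u}.
\end{equation}
Moreover, the following statements are equivalent, and they hold if $\hu$ is optimal:
\begin{enumerate}
\item the derivative \eqref{grad} vanishes for every direction $\beta$;
\item $\int_\R\hH_u(t,x)\rho(x)\,dx=0$ for almost every $(\omega,t)$.
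\end{enumerate}
If controls and directions are allowed to be fields, the same holds with statement 2 replaced by $\hH_u=0$ for almost every $(\omega,t,x)$.
\end{theorem}
\begin{proof}
We use the notation of Lemma \ref{identity} with $u=\hu+\eps\beta$ and $|\eps|$ small. Constants $C$ do not depend on $\eps$. Put $m=k+|\hY|+\sqrt{\ha}\,|\hY'|$. Then $m\in L^2_w$, because both $\hY'$ and $\ha\hY'$ belong to $L^2_w$. In the same way, $\sqrt{\ha}\,p'\in L^2_{1/w}$.

\smallskip
\emph{Step I: The state moves by $O(\eps)$.} By \eqref{D1}, $a(x,u)=(1+e)\ha$ with $|e|\leq C|\eps|\leq\frac12$. Thus, using also \eqref{D2} and the bounds on $b_y,\sigma_y$,
\[
2F=\ha\big[(1+e)X'+e\hY'\big],\qquad|\Delta b|+|\Delta\sigma|\leq C(|X|+|\eps|m).
\]
For $P=wX$, the integrand in \eqref{ito} is $w$ times
\[
2X\Delta b+(\Delta\sigma)^2-2F\Big(X'+\frac{w'}{w}X\Big).
\]
This expression contains the term $-(1+e)\ha|X'|^2\leq-\frac12\ha|X'|^2$. By Young's inequality and the second bound in \eqref{D1}, the whole expression is at most $-\frac14\ha|X'|^2+C(X^2+\eps^2m^2)$. Gronwall's lemma gives
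\begin{equation}\label{stab}
\sup_{t\leq T}\av{wX(t)^2}+\aav{w\ha|X'|^2}\leq C\eps^2 .
\end{equation}

\emph{Step II: Division by $\eps$.} By \eqref{ham}, $\hH+\hH_rX'=H(\hY,Y',\hu)$. Hence, with $z_\theta=(\hY+\theta X,\,Y',\,\hu+\theta\eps\beta)$,
\begin{equation}\label{taylor}
\frac R\eps=\frac X\eps\int_0^1\big[H_y(z_\theta)-\hH_y\big]d\theta+\int_0^1\beta H_u(z_\theta)\,d\theta .
\end{equation}
Every sequence tending to zero has an absolutely summable subsequence, so it suffices to find the limit along sequences with $\sum_n|\eps_n|<\infty$. Let $X_n$ correspond to $\eps_n$. By \eqref{stab},
\[
M=m+\frac{|p|+\sqrt{\ha}\,|p'|+|q|}{w}+\sum_n\big(|X_n|+\sqrt{\ha}\,|X_n'|\big)\in L^2_w .
\]
In particular $z_\theta\to(\hY,\hY',\hu)$ almost everywhere. Hypotheses \ref{H2} and \ref{H3} give
\[
|H_y(z_\theta)|\leq CwM,\qquad\delta\,|H_u(z_\theta)|\leq CwM^2 .
\]
By dominated convergence, the first integral in \eqref{taylor} tends to zero in $L^2_{1/w}$ and the second tends to $\beta\hH_u$ in $L^1$. Since $X/\eps$ is bounded in $L^2_w$, we obtain $\aav{R}/\eps\to\aav{\beta\hH_u}$. Similarly,
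\[
\frac{R_T}{\eps}=\frac{X(T)}{\eps}\int_0^1\big[g_y(\hY(T)+\theta X(T))-g_y(\hY(T))\big]d\theta ,
\]
where the bracket tends to zero and is dominated by $Cw\big(k_T+|\hY(T)|+\sum_n|X_n(T)|\big)$. Hence $\av{R_T}/\eps\to0$, and \eqref{incr} yields \eqref{grad}.

\smallskip
\emph{Step III: The equivalence.} By Step II, $\delta\hH_u$ is integrable. So $D(t)=\int_\R\hH_u\rho\,dx$ is defined almost everywhere and has a predictable version, and \eqref{grad} equals $\E\int_0^T\beta D\,dt$. Thus statement 2 implies statement 1, and the direction $\beta=\delta\sign D$ gives the converse. An optimal control satisfies statement 1 because $\eps=0$ is an interior minimum. Finally, neither Lemma \ref{identity} nor Steps I and II use that controls are independent of $x$. If they are fields, take $\beta=\delta\sign\hH_u$.
\end{proof}

\section{Applications}\label{sec4}

\subsection{Temperature Control in a Two-Phase Material}\label{temp}

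We adapt the first example of \cite{ATZ}, localizing its data so that the cost can be finite. Let $U=(0,\infty)$, $a_1(u)=u$, $a_2(u)=1+u$ and $\rho=w=1$. Take $b=0$ and $\sigma=\sigma_0(x)$, with $\xi,\sigma_0\in L^2(\R)$, and
\[
f=y^2+\vartheta(x)u^2,\qquad g=y^2,\qquad\vartheta\geq0,\qquad0<\Theta=\int_\R\vartheta\,dx<\infty .
\]
For any $\hu\in\mathcal U$, condition \eqref{D1} holds because $a_u=1$ and $\delta\leq\hu\leq\ha$. Condition \eqref{D2} holds with $k_T=0$ and $k^2=\vartheta\,(1+\hu)$, which is integrable since $J(\hu)<\infty$. Here $\hH_u=-\frac12\hY'p'+2\vartheta\hu$. If $\hu$ is optimal, has an adjoint pair and has admissible perturbations, Theorem \ref{nec} gives
\[
\hu(t)=\frac1{4\Theta}\int_\R\hY'(t,x)\,p'(t,x)\,dx\qquad\text{for almost every }(\omega,t).
\]

\subsection{Limits of the Necessary Condition}\label{counter}

In \cite[Theorem 15]{ATZ} and its proof, statement 1 of Theorem \ref{nec} is claimed to be equivalent to $\hH_u(t,x)=0$ for all $(t,x)$, for controls independent of $x$ and coefficients with bounded derivatives. To test this, take
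\[
U=(-1,1),\qquad a=\rho=w=1,\qquad\xi=b=\sigma=g=0,\qquad f=f(x,u),\qquad\hu=0 .
\]
Every state is zero and $(p,q)=(0,0)$ is an adjoint pair. Both forms of the Hamiltonian therefore reduce to $f$.

\smallskip
\emph{The condition must be integrated in space.} Let $f=uxe^{-x^2}$. All hypotheses of Theorem \ref{nec} hold, and $J\equiv0$, so statement 1 is true. However, $\hH_u=xe^{-x^2}$ vanishes only at $x=0$.

\smallskip
\emph{Bounded derivatives are not enough.} Choose $\chi\in C_c^\infty((1,2))$ with integral one, and let $f=u|u|\chi(|u|x)$. The derivative
\[
f_u=|u|\big(2\chi(s)+s\chi'(s)\big),\qquad s=|u|x,
\]
is continuous and bounded, and $\hH_u\equiv0$. However, $\int_\R f\,dx=u$, so $J(u)=\E\int_0^Tu(t)\,dt$. Its derivative in the direction $\beta=\frac12$ is $T/2$, and statement 1 is false.

\end{document}
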